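\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\Act}{\mathtt{AC}}
\newcommand{\NF}{\mathtt{NF}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\LX}{\mathtt{X}}
\newcommand{\LI}{\mathtt{I}}
\newcommand{\SID}{\mathtt{SID}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Representation of actual powers over infinite three-agent concurrent game frames depends on the continuum hypothesis}
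\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An actual power of a coalition is the exact set of outcomes left open by one of its joint actions. Chen, Ju, and {\AA}gotnes characterized the actual powers of two-agent general concurrent game frames, on arbitrary state sets, by finitely many first-order conditions. They raised the problem of doing the same for more agents. We show that this is impossible when agents are independent and infinite state sets are allowed.
We construct an explicit three-agent neighborhood frame, with countably many states and closed neighborhoods, that arises from an independent game frame if and only if the continuum hypothesis holds. With Borel neighborhoods, any sentence of existential third-order arithmetic can replace the continuum hypothesis.
We then locate the boundary for independent frames with finitely many agents. Suppose that powers are prescribed for a fixed family of coalitions. If any two of its members are nested or disjoint, finitely many first-order conditions suffice. Otherwise, the representation problem is complete for existential second-order logic on infinite structures, and no set of $\cL_{\infty\infty}$-sentences solves it. In that case, its failures have witnessing elementary subframes of bounded cardinality if and only if a supercompact cardinal exists.
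Finally, relative to an inaccessible cardinal, the two-agent theorem for independent frames is not provable in ZF with dependent choice.
\end{abstract}

\section{Introduction}

\subsection{Concurrent game frames, actual powers, and neighborhood frames}

In a \emph{concurrent game frame}, agents act simultaneously, and their actions determine the next state. An \emph{alpha power} of a coalition is a set of states into which it can force the outcome. An \emph{actual power} is a set consisting of exactly the outcomes that remain possible after it has fixed a joint action. An \emph{actual neighborhood frame} lists candidate actual powers for each coalition at each state, without mentioning actions.

Li and Ju~\cite{LJa,LJb} separated three assumptions of the standard framework: seriality, independence of agents, and determinism. Their combinations give eight classes of \emph{general} concurrent game frames. This paper concerns the four classes that impose independence. The standard class is one of them.

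\subsection{Actual representation}

A representation theorem says which neighborhood frames come from game frames. For alpha powers in the standard class, the answer is due to Pauly~\cite{Pau} and to Goranko, Jamroga, and Turrini~\cite{GJT}, who supplied the extra condition needed on infinite state sets. Actual powers of individual agents were characterized for two-agent games by van Benthem, Bezhanishvili, and Enqvist~\cite{BBE}; see Ciardelli~\cite{Cia} for individual agents in the multi-agent setting.

Chen, Ju, and {\AA}gotnes~\cite{CJAa,CJAc} treated all coalitions of two agents in all eight classes. Their conditions are first-order statements about states and powers, and they apply to state sets of every cardinality. A three-agent example in~\cite{CJAa} shows that these particular conditions miss a constraint between overlapping incomparable coalitions. Finding the right conditions is left there as a problem.

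The closest later work is~\cite{CJAb}, by the same authors. For finitely many agents, it characterizes all eight classes using auxiliary indices that stand for action profiles. For the four classes without independence, it replaces the indices by conditions on profiles of powers. Under independence, it shows that one natural amalgamation condition is insufficient. These counterexamples refute particular lists of conditions. They leave open whether a longer list, perhaps an infinite one, would work.

\subsection{Related negative results}

Three dimensions are a familiar threshold in modal and algebraic logic. Hirsch, Hodkinson, and Kurucz~\cite{HKK} proved undecidability and non-finite axiomatizability for three-dimensional product logics. Closer to our subject, Hirsch and Hodkinson~\cite{HH} proved that complete representability is not first-order definable for relation algebras, or for cylindric algebras of dimension at least three. Sayed Ahmed~\cite{SA} treats diagonal-free algebras and, for relation algebras, $\cL_{\infty\omega}$-equivalence.

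The three cylindrifications correspond to the three two-member coalitions of a three-agent game. This literature therefore suggests that first-order conditions will not suffice when all three are present. We show that two of them already produce every existential second-order property, which is the most that they could produce.

\subsection{Our work}

Fix a finite set of agents and one of the four independent classes. Call a neighborhood frame \emph{realizable} if it gives the actual powers of a game frame in that class. We prove the following.

\begin{enumerate}
\item With at least three agents, there is an explicit frame on countably many states, with closed neighborhoods, that is realizable exactly if the continuum hypothesis (CH) holds. It satisfies every first-order necessary condition for realizability (Theorem~\ref{thm:ch}). With Borel neighborhoods, every $\Sigma^2_1$ sentence is equivalent to the realizability of a frame on countably many states (Theorem~\ref{thm:third}).

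\item Suppose that powers are prescribed only for a family of coalitions. Realizability on arbitrary state sets is definable by finitely many first-order sentences if the family has no overlapping incomparable pair. If it has one, realizability is complete for existential second-order logic on infinite structures, and no set of $\cL_{\infty\infty}$-sentences defines it (Theorems~\ref{thm:laminar}--\ref{thm:dichotomy}).

\item In the latter case, every unrealizable frame has an unrealizable elementary subframe of size less than $\kappa$ if and only if some cardinal $\mu\leq\kappa$ is supercompact (Theorem~\ref{thm:supercompact}).

\item If an inaccessible cardinal is consistent with ZFC, then ZF with dependent choice does not prove the independent cases of the two-agent actual representation theorem, nor the two-agent alpha representation theorem for the standard class (Theorem~\ref{thm:choice}).
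\end{enumerate}

Thus, under independence, the auxiliary indices of~\cite{CJAb} cannot be replaced by conditions on states and powers, even in $\cL_{\infty\infty}$. All these negative results use infinite frames.

The main idea is as follows. An action of agent $b$ leaves a two-agent game between $a$ and $c$. We design frames in which one such game must select a literal from every clause of an infinite propositional formula, once on the side of $a$ and once on the side of $c$. Independence forces the selections to be compatible. Other actions of $b$ realize the powers that were not selected.

The paper is arranged as follows:
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the definitions.
\item Section~\ref{sec:encoding} gives two encodings of satisfiability by neighborhood frames.
\item Section~\ref{sec:ch} constructs the frame for CH.
\item Section~\ref{sec:families} classifies coalition families.
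\item Section~\ref{sec:size} studies the size of obstructions.
\item Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:choice} treats the use of choice with two agents.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

We work in ZFC, except in the appendix. The game-theoretic definitions follow~\cite{CJAa}.

\subsection{General concurrent game frames}

Let $\AG$ be a finite nonempty set of agents. Its subsets are \textbf{coalitions}. We abbreviate $\{a\}$ to $a$, $\{a,b\}$ to $ab$, and so on.

\begin{definition}[General concurrent game frames]
A \textbf{general concurrent game frame} consists of nonempty sets $\ST$ of states and $\Act$ of actions, and a set $\out_\AG(s,\sigma)\subseteq\ST$ for each $s\in\ST$ and $\sigma\colon\AG\to\Act$. For a joint action $\sigma_C\colon C\to\Act$, put
\[
\out_C(s,\sigma_C)=\bigcup\{\out_\AG(s,\sigma)\mid \sigma|_C=\sigma_C\}.
\]
The action $\sigma_C$ is \textbf{available} at $s$ if this set is nonempty, and the set is then an \textbf{actual power} of $C$ at $s$. The frame is:
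\begin{itemize}
\item \textbf{serial} ($\mathtt S$) if each coalition has an available action at each state;
\item \textbf{independent} ($\LI$) if, at each state, the union of available actions of two disjoint coalitions is available;
\item \textbf{deterministic} ($\mathtt D$) if every actual power of $\AG$ is a singleton.
\end{itemize}
\end{definition}

Throughout, $\LX$ is one of the labels $\LI,\mathtt{SI},\mathtt{ID},\SID$. An \textbf{$\LX$-frame} is a general concurrent game frame with at least the properties listed in $\LX$.

A \textbf{game form} on $W$ is a function $g\colon\prod_{i\in\AG}A_i\to W$ with all $A_i$ nonempty. Playing $g$ at every state gives an $\SID$-frame on $W$: take $\Act=\bigcup_iA_i$, and give empty outcome sets to the profiles outside the product.

\begin{fact}
\label{fact:basic}
At each state of an $\LI$-frame, the following hold.
\begin{enumerate}
\item If $C\subseteq D$, the outcome set of an action of $C$ is the union of the outcome sets of its available extensions to $D$.
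\item If available actions of $C$ and $D$ agree on $C\cap D$, then their union is available, and their outcome sets intersect.
\end{enumerate}
\end{fact}

\begin{proof}
Item~1 follows from the definition of $\out_C$. It implies that restrictions of available actions are available. For item~2, restrict the second action to $D\setminus C$ and apply independence. By item~1, the nonempty outcome set of the union lies in both given outcome sets.
\end{proof}

\subsection{Actual neighborhood frames and realizability}

A \textbf{coalition family} is a set $\cH$ of coalitions containing $\emptyset$ and $\AG$. Coalitions $C,D$ \textbf{cross} if $C\cap D$, $C\setminus D$, and $D\setminus C$ are all nonempty. A family with no crossing pair is \textbf{laminar}.

\begin{definition}[Neighborhood frames and realizability]
An \textbf{actual neighborhood frame over $\cH$} is a tuple $\NF=(\ST,\{N_C\mid C\in\cH\})$, where $\ST\neq\emptyset$ and $N_C(s)$ is a family of subsets of $\ST$ for each $s\in\ST$. It is \textbf{full} if $\cH$ contains every coalition. It is \textbf{uniform} if no $N_C(s)$ depends on $s$; we then omit $s$.

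The frame $\NF$ is \textbf{$\LX$-realizable} if there is an $\LX$-frame on $\ST$ in which $N_C(s)$ is the set of actual powers of $C$ at $s$, for all $C\in\cH$ and $s\in\ST$.
\end{definition}

In the terminology of~\cite{CJAa}, a full frame is $\LX$-realizable when it $\mathtt{AC}$-represents some general concurrent game $\LX$-frame.

\subsection{Conditions on neighborhood frames}

We regard a neighborhood frame as a relational structure with two disjoint sorts. The first is $\ST$. The second consists of the \textbf{powers}, that is, the sets belonging to some $N_C(s)$. The relations are membership and, for each $C\in\cH$, the relation $X\in N_C(s)$. The \textbf{size} of the frame is the cardinality of this structure.

In an elementary substructure, distinct powers have distinct intersections with the remaining states. Replacing powers by these intersections gives a neighborhood frame, called an \textbf{elementary subframe}.

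The logic $\cL_{\infty\kappa}$ allows conjunctions of arbitrary sets of formulas and quantification over fewer than $\kappa$ variables at once. The union of these logics is $\cL_{\infty\infty}$. By a \textbf{first-order interpretation} we mean a construction that assigns to each structure $M$ a structure whose universe is a finite disjoint union of definable sets of tuples from $M$, and whose relations are definable. The defining first-order formulas are fixed and have no parameters. Interpretations preserve $\cL_{\infty\kappa}$-equivalence for infinite $\kappa$, by translation of formulas.

\section{Encoding satisfiability by three-agent frames}
\label{sec:encoding}

This section has three ingredients: a form of satisfiability with two selections, a way to assemble a three-agent game from two-agent pieces, and the encodings that combine them.

\subsection{Clause systems}

\begin{definition}[Clause systems]
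A \textbf{clause system} $\Gamma$ consists of a nonempty set of propositional variables, with set of literals $L$, and a family $(\gamma_i)_{i\in J}$ of nonempty subsets of $L$, called \textbf{clauses}. All these sets may be infinite, and $\neg\neg\ell=\ell$. We require $\{p,\neg p\}$ to be a clause for each variable $p$; these clauses are added tacitly when we define a system. The system is \textbf{satisfiable} if some truth assignment makes a literal of every clause true.
\end{definition}

\begin{fact}
\label{fact:selection}
A clause system is satisfiable if and only if there are $u,v\colon J\to L$ such that
\begin{equation}
u(i)\in\gamma_i,\qquad v(j)\in\gamma_j,\qquad u(i)\neq\neg v(j)\qquad\text{for all }i,j\in J.
\label{eq:selection}
\end{equation}
\end{fact}

\begin{proof}
Given a satisfying assignment, let $u(i)=v(i)$ be a true literal of $\gamma_i$. Conversely, for each variable $p$, fix $j$ with $\gamma_j=\{p,\neg p\}$ and make $v(j)$ true. No $u(i)$ is the negation of a true literal, so every $u(i)$ is true.
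\end{proof}

The next fact is a standard use of Skolem functions. Together, the two facts are a version of the Enderton--Walkoe reduction of existential second-order logic to branching quantifiers~\cite{End,Wal}.

\begin{fact}
\label{fact:eso}
Let $\Phi$ be an existential second-order sentence in a finite relational vocabulary. There is a first-order interpretation that assigns to each infinite structure $M$ a clause system $\Gamma_\Phi(M)$, satisfiable if and only if $M\models\Phi$. Its variables, indices, negation, and relation $\ell\in\gamma_i$ have quantifier-free definitions.
\end{fact}

\begin{proof}
Replace each quantified relation by an equation between two quantified functions. Skolemize, and remove nested terms using additional universal variables. On infinite structures, this makes $\Phi$ equivalent to a sentence
\[
\exists f_1\cdots\exists f_m\,\forall\bar x\;
\theta\bigl(\bar x,f_{h(1)}(\bar x_1),\dots,f_{h(r)}(\bar x_r)\bigr).
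\]
Here $r\geq1$, each $\bar x_k$ is a tuple of variables from $\bar x$, and $\theta(\bar x,y_1,\dots,y_r)$ is quantifier-free in the original vocabulary.

Take a variable $p_{f,\bar d,e}$ for each function symbol $f$, argument tuple $\bar d$ from $M$, and $e\in M$. Take the clauses
\begin{align*}
&\{p_{f,\bar d,e}\mid e\in M\}&&\text{for all }f,\bar d,\\
&\{\neg p_{f_{h(k)},\bar d_k,e_k}\mid 1\leq k\leq r\}&&\text{whenever }M\models\neg\theta(\bar d,e_1,\dots,e_r),
\end{align*}
where $\bar d_k$ is obtained from $\bar d$ as $\bar x_k$ is from $\bar x$.

Given witnessing functions, make $p_{f,\bar d,e}$ true exactly when $f(\bar d)=e$. This satisfies all clauses. Given a satisfying assignment, choose $f(\bar d)$ so that $p_{f,\bar d,f(\bar d)}$ is true. The clauses of the second kind ensure that these functions witness the sentence.
\end{proof}

\subsection{Assembling a three-agent game from slices}

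Let $W\neq\emptyset$, and let $\cX,\cZ$ be families of subsets of $W$ with $W\in\cX\cap\cZ$.

\begin{definition}[Slices]
A \textbf{slice} is a pair $\Sigma=(\cA_\Sigma,\cB_\Sigma)$ of families of subsets of $W$ such that:
\begin{enumerate}
\item[(S1)] every member of $\cA_\Sigma$ meets every member of $\cB_\Sigma$;
\item[(S2)] the two families have the same union, denoted $Y_\Sigma$;
\item[(S3)] every $X\in\cX$ includes a member of $\cA_\Sigma$, and every $Z\in\cZ$ includes a member of $\cB_\Sigma$.
\end{enumerate}
\emph{A slice describes the game between $a$ and $c$ left by an action of $b$. Conditions \textup{(S1)} and \textup{(S2)} are the consistency and exhaustiveness conditions of~\cite{BBE}.}
\end{definition}

\begin{proposition}[Assembly]
\label{prop:assembly}
Let $\mathfrak S$ be a set of slices with the following property:
\begin{enumerate}
\item[\textup{(S4)}] whenever $X\in\cX$, $Z\in\cZ$, and $w\in X\cap Z$, there are $\Sigma\in\mathfrak S$, $P\in\cA_\Sigma$, and $Q\in\cB_\Sigma$ with $w\in P\subseteq X$ and $w\in Q\subseteq Z$.
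\end{enumerate}
Then some game form on $W$ with agents $a,b,c$ has exactly these actual powers:
\[
\begin{array}{ll}
N_\emptyset=\{W\}, & N_{abc}=\{\{w\}\mid w\in W\},\\[2pt]
N_a=\cX, & N_{ab}=\bigcup_{\Sigma\in\mathfrak S}\cA_\Sigma,\\[2pt]
N_c=\cZ, & N_{bc}=\bigcup_{\Sigma\in\mathfrak S}\cB_\Sigma,\\[2pt]
N_b=\{Y_\Sigma\mid\Sigma\in\mathfrak S\},\qquad & N_{ac}=\{X\cap Z\mid X\in\cX,\ Z\in\cZ\}.
\end{array}
\]
\end{proposition}

\begin{proof}
Write $+$ for symmetric difference on subsets of $W$. Any one summand can be chosen to give a sum any desired value. This is the familiar modular-sum device, also used in~\cite{Pau}.

\paragraph{Construction of the game form.}
The actions of $a$, $b$, and $c$ are, respectively, all tuples
\[
(X,r,x),\qquad(\Sigma,r',q',y),\qquad(Z,q,z),
\]
where $X\in\cX$, $\Sigma\in\mathfrak S$, $Z\in\cZ$, and the other entries are subsets of $W$. The outcome is found in three steps.
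\begin{enumerate}
\item Let $P=r+r'$ if this is a member of $\cA_\Sigma$ included in $X$. Otherwise let $P$ be such a member, fixed in advance for $(X,\Sigma)$.
\item Let $Q=q+q'$ if this is a member of $\cB_\Sigma$ included in $Z$. Otherwise let $Q$ be such a member, fixed in advance for $(Z,\Sigma)$.
\item If $x+y+z=\{w\}$ with $w\in P\cap Q$, the outcome is $w$. Otherwise it is an element of $P\cap Q$, fixed in advance for $(P,Q)$.
\end{enumerate}
The defaults exist by (S3) and (S1). Against fixed actions of the others, either of $a,b$ can give $P$ any admissible value, and either of $b,c$ can do so for $Q$. Any agent can select the outcome within $P\cap Q$. These adjustments use separate coordinates, so they can be made together.

\paragraph{Verification of the powers.}
An action of $ab$ fixes $\Sigma$ and $P$, and its outcomes lie in $P$. Given $w\in P$, condition (S2) supplies $Q\in\cB_\Sigma$ containing $w$. Agent $c$ can choose $Z=W$, this $Q$, and the outcome $w$. So the power of the action is $P$. Every member of every $\cA_\Sigma$ occurs, by taking $X=W$. This proves the equation for $N_{ab}$. Taking the union over the actions of $a$ gives the equation for $N_b$. The case of $N_{bc}$ is symmetric.

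An action of $ac$ fixes $X$ and $Z$, and its outcomes lie in $X\cap Z$. By (S4), agent $b$ can obtain every element of $X\cap Z$. This proves the equation for $N_{ac}$. Since $W\in\cX\cap\cZ$, taking unions gives those for $N_a$, $N_c$, and $N_\emptyset$. In particular, every state is an outcome, which gives $N_{abc}$.
\end{proof}

If $\AG$ has further agents, we extend a uniform three-agent frame by putting
\begin{equation}
N_E=N_{E\cap\{a,b,c\}}\qquad(E\subseteq\AG).
\label{eq:dummy}
\end{equation}
A realizing game form extends accordingly, by giving each further agent one action.

\subsection{An encoding on countably many states}

Assume $a,b,c\in\AG$ are distinct. Let $\Gamma$ be a clause system whose variables and indices are elements of $2^\NN$. Identify a positive literal $p$ with the sequence $0^\frown p$, and $\neg p$ with the bitwise complement of that sequence. Put
\[
U=\{0,1,2\}\times\NN\times\{0,1\},\qquad
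W=U\cup\{*\},\qquad
B=\{0\}\times\NN\times\{0,1\},
\]
where $*$ is a new state. For $x\in2^\NN$ and $k\leq2$, let $[x]_k=\{(k,n,x(n))\mid n\in\NN\}$. For $i\in J$ and $\ell\in\gamma_i$, define
\[
\begin{array}{ll}
X_i=B\cup[i]_1\cup\{*\},\qquad & P_{i,\ell}=[\ell]_0\cup[i]_1,\\[2pt]
Z_i=B\cup[i]_2\cup\{*\}, & Q_{i,\ell}=[\ell]_0\cup[i]_2.
\end{array}
\]
Two binary sequences agree nowhere exactly when they are complementary. Hence
\begin{equation}
P_{i,\ell}\cap Q_{j,\ell'}\neq\emptyset\quad\Longleftrightarrow\quad\ell\neq\neg\ell'.
\label{eq:meet}
\end{equation}
Let $\cX=\{X_i\mid i\in J\}\cup\{W\}$ and $\cZ=\{Z_i\mid i\in J\}\cup\{W\}$. Let $\cP$ and $\cQ$ consist of all the $P_{i,\ell}$ and all the $Q_{i,\ell}$, respectively.

\begin{definition}[The countable-state encoding]
The uniform full frame $\NF_\omega(\Gamma)$ on $W$ is given by~\eqref{eq:dummy} and
\[
\begin{array}{ll}
N_\emptyset=\{W\}, & N_{abc}=\{\{w\}\mid w\in W\},\\[2pt]
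N_a=\cX, & N_{ab}=\cP\cup\cX\cup\{U\},\\[2pt]
N_c=\cZ, & N_{bc}=\cQ\cup\cZ\cup\{U\},\\[2pt]
N_b=\{U,W\},\qquad & N_{ac}=\{X\cap Z\mid X\in\cX,\ Z\in\cZ\}.
\end{array}
\]
\end{definition}

\begin{proposition}[Correctness of the countable-state encoding]
\label{prop:countable}
The frame $\NF_\omega(\Gamma)$ is $\LX$-realizable if and only if $\Gamma$ is satisfiable.
\end{proposition}

\begin{proof}
($\Leftarrow$) Take $u,v$ as in~\eqref{eq:selection}, and put
\begin{gather*}
\Sigma_1=\bigl(\{P_{i,u(i)}\mid i\in J\}\cup\{U\},\ \{Q_{j,v(j)}\mid j\in J\}\cup\{U\}\bigr),\\
\Sigma_2=(\cP\cup\cX,\ \cZ),\qquad \Sigma_3=(\cX,\ \cQ\cup\cZ).
\end{gather*}
Condition (S1) holds for $\Sigma_1$ by~\eqref{eq:meet}. It holds for $\Sigma_2$ and $\Sigma_3$ because members of $\cX\cup\cZ$ include $B$, and all sets involved meet $B$. Condition (S2) holds with unions $U,W,W$. Condition (S3) holds for $\Sigma_1$ because $P_{i,u(i)}\subseteq X_i$, $Q_{j,v(j)}\subseteq Z_j$, and $U\subseteq W$. It is immediate for the other two slices. Finally, $\Sigma_2$ witnesses (S4), with $P=X$ and $Q=Z$. Proposition~\ref{prop:assembly} gives an $\SID$-frame with the required powers.

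($\Rightarrow$) Fix a state of a realizing $\LI$-frame, and an action $\beta$ of $b$ with outcome set $U$. For each $i\in J$, choose an action of $a$ with outcome set $X_i$. Its union with $\beta$ is available, and has as outcome set a member of $N_{ab}$ included in
\[
X_i\cap U=B\cup[i]_1.
\]
This member is not $U$. It is not in $\cX$, because it omits $*$. Since $[j]_1\subseteq[i]_1$ implies $j=i$, it is $P_{i,u(i)}$ for some $u(i)\in\gamma_i$.

Symmetrically, for each $j\in J$, some extension of $\beta$ to $bc$ has outcome set $Q_{j,v(j)}$ with $v(j)\in\gamma_j$. All these joint actions agree on $b$. By Fact~\ref{fact:basic}, $P_{i,u(i)}$ meets $Q_{j,v(j)}$ for all $i,j$. Now~\eqref{eq:meet} and Fact~\ref{fact:selection} show that $\Gamma$ is satisfiable.
\end{proof}

\subsection{An encoding by a single crossing pair}

The last argument used the powers of five coalitions. With a separate state for each clause on each side, two coalitions are enough.

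Let $C,D\in\cH$ cross, and choose $a\in C\setminus D$, $b\in C\cap D$, and $c\in D\setminus C$. Let $\Gamma$ be any clause system. We now use the symbols $W,P_{i,\ell},Q_{i,\ell}$ for the following sets. The state set is the disjoint union
\[
W=L\cup S\cup T\cup\{e\},\qquad S=\{s_i\mid i\in J\},\qquad T=\{t_i\mid i\in J\}.
\]
For $i\in J$ and $\ell\in\gamma_i$, put
\[
P_{i,\ell}=\{s_i,\ell\},\qquad Q_{i,\ell}=\{t_i\}\cup(L\setminus\{\neg\ell\}).
\]
Again $\cP$ and $\cQ$ denote the resulting families, and again~\eqref{eq:meet} holds.

\begin{definition}[The crossing-pair encoding]
The uniform frame $\NF_\cH(\Gamma)$ is the restriction to $\cH$ of the frame given by~\eqref{eq:dummy} and
\begin{gather*}
N_{ab}=\cP\cup\{L,\ L\cup T,\ W\setminus S\},\qquad
N_{bc}=\cQ\cup\{L,\ L\cup S,\ W\setminus T\},\\
N_b=\{W,\ L\cup S,\ L\cup T\},\qquad
N_\emptyset=N_a=N_c=N_{ac}=\{W\},\qquad
N_{abc}=\{\{w\}\mid w\in W\}.
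\end{gather*}
In particular, $N_C=N_{ab}$ and $N_D=N_{bc}$.
\end{definition}

\begin{proposition}[Correctness of the crossing-pair encoding]
\label{prop:crossing}
The frame $\NF_\cH(\Gamma)$ is $\LX$-realizable if and only if $\Gamma$ is satisfiable.
\end{proposition}

\begin{proof}
($\Leftarrow$) Take $u,v$ as in~\eqref{eq:selection}. Let $\cX=\cZ=\{W\}$, and put
\begin{gather*}
\Sigma_1=\bigl(\{P_{i,u(i)}\mid i\in J\}\cup\{W\setminus S\},\ \{Q_{j,v(j)}\mid j\in J\}\cup\{W\setminus T\}\bigr),\\
\Sigma_2=(\cP\cup\{L\},\ \{L\cup S\}),\qquad
\Sigma_3=(\{L\cup T\},\ \cQ\cup\{L\}).
\end{gather*}
Every set listed meets $L$, and those outside $\cP\cup\cQ$ include $L$. Together with~\eqref{eq:meet}, this gives (S1). Condition (S2) holds with unions $W$, $L\cup S$, and $L\cup T$. Condition (S3) is trivial, and $\Sigma_1$ witnesses (S4). Apply Proposition~\ref{prop:assembly}.

($\Rightarrow$) Fix a state of a realizing $\LI$-frame. Choose an action of $C$ with outcome set $W\setminus S$, and let $\tau$ be its restriction to $C\cap D$. Let $\cA\subseteq N_C$ and $\cB\subseteq N_D$ consist of the outcome sets of the available extensions of $\tau$ to $C$ and to $D$. By Fact~\ref{fact:basic}, these families satisfy (S1) and (S2). This does not require $C\cap D\in\cH$.

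Their common union contains $e$, because $W\setminus S\in\cA$. The only member of $N_D$ containing $e$ is $W\setminus T$, so $W\setminus T\in\cB$. The common union is therefore $W$.

Thus each $s_i$ lies in a member of $\cA$, necessarily of the form $P_{i,u(i)}$. Likewise, each $t_j$ lies in some $Q_{j,v(j)}\in\cB$. By (S1) and~\eqref{eq:meet}, the functions $u,v$ satisfy~\eqref{eq:selection}.
\end{proof}

\section{A frame whose realizability is equivalent to CH}
\label{sec:ch}

For a countable state set $W$, give the space of nonempty subsets of $W$ the topology inherited from $2^W$. The words \emph{closed} and \emph{Borel} refer to this space. A closed neighborhood is thus specified by countably many forbidden finite patterns.

\begin{theorem}[Continuum hypothesis theorem]
\label{thm:ch}
Assume $|\AG|\geq3$. There is an explicitly defined uniform full frame $\NF_{\mathrm{CH}}$, with countably many states and closed neighborhoods, such that:
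\begin{enumerate}
\item for each $\LX\in\{\LI,\mathtt{SI},\mathtt{ID},\SID\}$, it is $\LX$-realizable if and only if CH holds;
\item it satisfies every first-order sentence true in all $\SID$-realizable full frames.
\end{enumerate}
\end{theorem}

\begin{proof}
We encode Sierpi\'nski's characterization of CH by coverings of the plane~\cite{Sie}, and include its short proof.

\paragraph{Step 1: the clause system.}
Let $\emptyset\neq R\subseteq2^\NN$ and $\overline\NN=\NN\cup\{\infty\}$. The system $\Gamma_R$ has a variable $t$ and variables $p_{n,x,y}$ for $n\in\overline\NN$ and $x,y\in R$. For all $x,y,z\in R$ and $n\in\overline\NN$, it has these clauses:
\begin{enumerate}
\item[(a)] $\{p_{m,x,y},\,p_{m,y,x}\mid m\in\overline\NN\}$;
\item[(b)] $\{\neg p_{\infty,x,y}\}$;
\item[(c)] $\{\neg p_{n,x,y},\,\neg p_{n,x,z}\}$, with $t$ added if $y=z$.
\end{enumerate}
The symbols $\infty$ and $t$ serve only to make the neighborhoods closed.

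Code $n\in\NN$ by $1^n000\cdots$ and $\infty$ by $111\cdots$. Code each variable and each clause index by a two-bit tag for its kind, followed by the interleaving of its parameters (by zeros in the case of $t$). Variables and indices are now elements of $2^\NN$. Put
\[
\NF_{\mathrm{CH}}=\NF_\omega(\Gamma_{2^\NN}).
\]

\paragraph{Step 2: $\Gamma_R$ is satisfiable exactly when $|R|\leq\aleph_1$.}
If $|R|\leq\aleph_1$, well-order $R$ with countable proper initial segments. For each $x$, enumerate $\{y\mid y\leq x\}$ as $y^x_0,y^x_1,\dots$, allowing repetitions. Make $t$ and all $p_{n,x,y^x_n}$ true, and all other variables false. Every clause is satisfied.

Conversely, take a satisfying assignment, and let $h(x)$ consist of those $y$ for which some $p_{n,x,y}$ is true. By (c), $h(x)$ is countable. By (a), any $x,y$ satisfy $y\in h(x)$ or $x\in h(y)$. Suppose $|R|>\aleph_1$. Choose $R_0\subseteq R$ of size $\aleph_1$ and $y\in R\setminus\bigcup_{x\in R_0}h(x)$. Then $R_0\subseteq h(y)$, a contradiction.

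Item~1 now follows from Proposition~\ref{prop:countable}.

\paragraph{Step 3: the neighborhoods are closed.}
For $R=2^\NN$, the index set is compact. So is $\{(i,\ell)\mid\ell\in\gamma_i\}$, since it is a finite union of continuous images of finite products of $\overline\NN$ and $2^\NN$. The extra occurrences of $t$ in (c) are parametrized by $(n,x,y)$. The sets $X_i,Z_i,P_{i,\ell},Q_{i,\ell}$ depend continuously on their subscripts, and intersection is continuous. Hence every neighborhood is either compact or the family of all singletons. The latter is closed among the nonempty sets.

\paragraph{Step 4: first-order conditions.}
Take a countable $\mathfrak M\prec(H_\theta,\in)$, for a sufficiently large regular $\theta$, containing the frame and the coding maps. Put $R=2^\NN\cap\mathfrak M$. All states belong to $\mathfrak M$. Each of the sets $X_i,Z_i,P_{i,\ell},Q_{i,\ell}$ belongs to $\mathfrak M$ exactly when its real parameters do. The remaining powers are $U$, $W$, $B\cup\{*\}$, and the singletons, and they all belong to $\mathfrak M$.

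Intersecting the frame with $\mathfrak M$ therefore gives the elementary subframe $\NF_\omega(\Gamma_R)$. Since $R$ is countable, this subframe is $\SID$-realizable. Item~2 follows.
\end{proof}

\paragraph{Remarks.}
If ZFC is consistent, it neither proves nor refutes that $\NF_{\mathrm{CH}}$ is realizable. Moreover, CH can be forced without adding reals. So a frame can be unrealizable in one model of ZFC and realizable in a larger one, with exactly the same states and powers in both.

\medskip
The same construction applies well beyond CH. A \textbf{$\Sigma^2_1$ sentence}, or sentence of existential third-order arithmetic, asserts the existence of sets of reals satisfying a formula that quantifies only over natural numbers and reals.

\begin{theorem}[Universality on countably many states]
\label{thm:third}
Assume $|\AG|\geq3$. From each $\Sigma^2_1$ sentence $\Phi$, one can effectively obtain a definition of a uniform full frame, with countably many states and Borel neighborhoods, whose $\LX$-realizability is equivalent to $\Phi$, provably in ZFC, for each $\LX\in\{\LI,\mathtt{SI},\mathtt{ID},\SID\}$.
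\end{theorem}

\begin{proof}
Code natural numbers in $2^\NN$ as above. Let $M$ be the structure on $2^\NN$ with a predicate for these codes, the graphs of addition and multiplication on them, and the relation $x(n)=1$. These relations are Borel, and $\Phi$ is an existential second-order sentence about $M$.

The variables and indices of $\Gamma_\Phi(M)$ are tuples of reals of finitely many kinds. Code them by tags and interleaving. By Fact~\ref{fact:eso}, the index set and the relation $\ell\in\gamma_i$ are Borel. The maps defining $X_i,Z_i,P_{i,\ell},Q_{i,\ell}$ extend to continuous injections on $2^\NN$ or $(2^\NN)^2$. These are homeomorphisms onto compact sets, so $\cX,\cZ,\cP,\cQ$ are Borel. Also $N_{ac}=\cX\cup\cZ\cup\{B\cup\{*\}\}$. By Proposition~\ref{prop:countable}, the frame $\NF_\omega(\Gamma_\Phi(M))$ is as required.
\end{proof}

\section{Laminar versus crossing coalition families}
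\label{sec:families}

The counterexample in~\cite{CJAa} is attributed there to overlapping incomparable coalitions. We show that, under independence, this diagnosis is exact. Recall that $\LX$ always includes $\LI$.

\subsection{Havingness and enoughness for laminar families}

\begin{definition}[Representative frames]
\label{def:representative}
A neighborhood frame over $\cH$ is \textbf{$\LX$-representative} if the following hold at each state, which we suppress. All coalitions range over $\cH$.
\begin{enumerate}
\item \textbf{Triviality:} $N_\emptyset$ has at most one member.
\item \textbf{Liveness:} $\emptyset\notin N_C$.
\item \textbf{Inclusion:} if $C\subseteq D$, each member of $N_D$ is included in a member of $N_C$.
\item \textbf{Decomposition:} if $C\subseteq D$ and $w\in X\in N_C$, then $w\in Z\subseteq X$ for some $Z\in N_D$.
\item \textbf{Joint independence:} if $C_1,\dots,C_k\subseteq D$ are nonempty and pairwise disjoint, $k\geq1$, and $X_j\in N_{C_j}$ for each $j$, then some member of $N_D$ is included in $\bigcap_jX_j$.
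\item If $\LX$ includes $\mathtt S$, every $N_C$ is nonempty. If it includes $\mathtt D$, all members of $N_\AG$ are singletons.
\end{enumerate}
\end{definition}

These are finitely many first-order conditions. Conditions~1--4 and~6 come from~\cite{CJAa}, and condition~5 extends its independence condition to several coalitions.

\begin{theorem}[Laminar representation theorem]
\label{thm:laminar}
Let $\cH$ be laminar. A neighborhood frame over $\cH$ is $\LX$-realizable if and only if it is $\LX$-representative.
\end{theorem}

\begin{proof}
We treat the two directions in turn.

\paragraph{Havingness.}
Conditions~1, 2, and~6 follow from the definitions. Conditions~3 and~4 follow from Fact~\ref{fact:basic}(1). For condition~5, take the union of actions with outcome sets $X_1,\dots,X_k$, and extend it to an available action of $D$.

\paragraph{Enoughness: construction of a local game.}
We work at one state at a time, and take the union of the local action sets at the end. Profiles not specified at a state have empty outcome sets there. If $N_\emptyset=\emptyset$, all neighborhoods are empty by inclusion, and we make no action available. Otherwise, all neighborhoods are nonempty by liveness and decomposition.

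The \emph{children} of $D\in\cH$ are the maximal nonempty members of $\cH$ properly included in $D$. They are pairwise disjoint, by laminarity. Every member of $\cH$ other than $\emptyset$ and $\AG$ is a child of some member.

An action of agent $i$ specifies a set $r_{i,D}\subseteq\ST$ for each $D\in\cH$ containing $i$. Given a profile, define a \emph{label} $\lambda_D\in N_D$ for each nonempty $D\in\cH$, by induction on $|D|$. Call a member of $N_D$ admissible if it is included in the labels of all children of $D$. One exists, by joint independence or, if there are no children, because $N_D\neq\emptyset$. Let $\lambda_D$ be the symmetric difference of the sets $r_{i,D}$, $i\in D$, if this is admissible. Otherwise use an admissible default depending only on $D$ and the children's labels. Then $\lambda_D$ depends only on the actions of $D$.

Give the profile the outcome set $\lambda_\AG$. Every such profile is available, so the local game is serial and independent. It is deterministic if $\LX$ includes $\mathtt D$.

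\paragraph{Enoughness: verification of the powers.}
We claim that, for nonempty $D\in\cH$, every $Z\in N_D$ is the label of an action of $D$. Moreover, this action can extend any given action of one child $C$ whose label includes $Z$.

We use induction on $|D|$. By inclusion and the induction hypothesis, each child without a prescribed action has an action whose label includes $Z$. Combine the actions of the children, and let the remaining agents act arbitrarily. Then $Z$ is admissible. Adjust $r_{i,D}$ for one agent $i\in D$, outside $C$ if $C$ is prescribed, so that the symmetric difference is $Z$. This changes no child's label, and proves the claim.

We next show, downward from $\AG$, that the outcome set of each action is its label. For $\AG$ this is the definition. Suppose it holds for $D$, and let an action of a child $C$ have label $X$. By the claim, its extensions to $D$ have exactly the labels $Z\in N_D$ with $Z\subseteq X$. Their union is $X$, by decomposition. So the action has outcome set $X$.

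Thus each nonempty $D\in\cH$ has exactly the powers $N_D$. The empty coalition has the power $\bigcup N_\AG$, which is the unique member of $N_\emptyset$ by triviality, inclusion, and decomposition.
\end{proof}

With two agents every family is laminar, and Theorem~\ref{thm:laminar} gives the four independent cases of the actual representation theorem of~\cite{CJAa}.

\subsection{Families with a crossing pair}

\begin{theorem}[Second-order completeness theorem]
\label{thm:eso}
Let $\cH$ contain a crossing pair.
\begin{enumerate}
\item Among infinite frames over $\cH$, $\LX$-realizability is defined by an existential second-order sentence.
\item For each existential second-order sentence $\Phi$ in a finite relational vocabulary, some first-order interpretation assigns to every infinite structure $M$ a frame over $\cH$ that is $\LX$-realizable if and only if $M\models\Phi$.
\end{enumerate}
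\end{theorem}

\begin{proof}
For item~1, expand a realizable frame by a sort of actions and the relation $w\in\out_\AG(s,\sigma)$. A first-order sentence says that this is an $\LX$-frame with the prescribed powers. By the downward L\"owenheim--Skolem theorem, we can retain all states and powers while reducing the number of actions to at most the size of the frame. Actions can then be identified with elements of the original structure. It remains to quantify existentially over the action set and the outcome relation.

For item~2, use $\NF_\cH(\Gamma_\Phi(M))$. The equivalence follows from Fact~\ref{fact:eso} and Proposition~\ref{prop:crossing}. The states are the literals, two copies of the index set, and one more point. The powers are named without repetition by two copies of $\{(i,\ell)\mid\ell\in\gamma_i\}$, a copy of the state set, and a fixed finite number of further points. Membership and the neighborhood relations are first-order definable on these names, directly from the definition of the encoding.
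\end{proof}

\begin{theorem}[Dichotomy theorem]
\label{thm:dichotomy}
For each coalition family $\cH$ and each $\LX\in\{\LI,\mathtt{SI},\mathtt{ID},\SID\}$, the following are equivalent, where frames of all cardinalities are allowed:
\begin{enumerate}
\item $\cH$ is laminar;
\item $\LX$-realizability over $\cH$ is defined by finitely many first-order sentences;
\item $\LX$-realizability over $\cH$ is defined by a set of $\cL_{\infty\infty}$-sentences.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:laminar} gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. Suppose that item~3 holds and $\cH$ has a crossing pair. All the defining sentences belong to $\cL_{\infty\kappa}$ for some infinite regular $\kappa$.

Let $\Phi$ say that a unary predicate $A$ injects into its complement. Take structures $M_1,M_2$ in which $A$ has size $\kappa$ and $\kappa^+$, respectively, and its complement has size $\kappa$. Their partial isomorphisms of size less than $\kappa$ extend, in either direction, to any further set of fewer than $\kappa$ elements. So $M_1$ and $M_2$ are $\cL_{\infty\kappa}$-equivalent. The frames assigned to them by Theorem~\ref{thm:eso} are then $\cL_{\infty\kappa}$-equivalent too. But only the first is realizable, a contradiction.
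\end{proof}

\section{Bounding the size of obstructions requires a supercompact cardinal}
\label{sec:size}

Even without a list of conditions, one might hope that a failure of realizability is always visible in a small part of the frame.

\begin{definition}[Obstruction bounds]
An infinite cardinal $\kappa$ is an \textbf{obstruction bound} for $(\cH,\LX)$ if every frame over $\cH$ that is not $\LX$-realizable has an elementary subframe of size less than $\kappa$ that is not $\LX$-realizable.
\end{definition}

For laminar families, $\aleph_1$ is an obstruction bound, by Theorem~\ref{thm:laminar} and the L\"owenheim--Skolem theorem.

Recall that $\mu$ is \textbf{supercompact} if, for each $\lambda\geq\mu$, there is an elementary embedding $j\colon V\to M$ with critical point $\mu$ and $j(\mu)>\lambda$, where $M$ is transitive and closed under $\lambda$-sequences. We use the following theorem of Magidor~\cite{Mag}; see also~\cite[Section~3]{Bag}.

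\begin{fact}[Magidor]
\label{fact:magidor}
Suppose that, for each ordinal $\beta$, there are $\alpha<\kappa$ and an elementary embedding $(V_\alpha,\in)\to(V_\beta,\in)$. Then some cardinal $\mu\leq\kappa$ is supercompact.
\end{fact}

\begin{theorem}[Obstruction theorem]
\label{thm:supercompact}
Let $\cH$ contain a crossing pair, and let $\LX\in\{\LI,\mathtt{SI},\mathtt{ID},\SID\}$. An infinite cardinal $\kappa$ is an obstruction bound for $(\cH,\LX)$ if and only if some cardinal $\mu\leq\kappa$ is supercompact.
\end{theorem}

\begin{proof}
($\Leftarrow$) This is the usual reflection argument. Let $F$ be the structure of an unrealizable frame, copied onto a cardinal. Choose $j\colon V\to M$ as above, with $\lambda\geq\max(\mu,|F|)$. Both $F$ and $j|_F$ belong to $M$. There, the image of $j|_F$ is an elementary substructure of $j(F)$, isomorphic to $F$ and of size less than $j(\mu)$. It is unrealizable in $M$, because a realization in $M$ would be one in $V$. By elementarity, $F$ has an unrealizable elementary subframe of size less than $\mu$.

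($\Rightarrow$) Let $\kappa$ be an obstruction bound. We verify the hypothesis of Fact~\ref{fact:magidor}, first for a limit ordinal $\beta\geq\omega$.

\paragraph{Step 1: an unrealizable frame.}
Let $\Gamma$ have variables $p_x$ for $x\in V_\beta$, and the following clauses, each with exactly one index:
\begin{enumerate}
\item[(a)] $\{p_x,\neg p_x\}$ for $x\in V_\beta$;
\item[(b)] $\{p_x,p_y,\neg p_y\}$ for $x\in y\in V_\beta$;
\item[(c)] $\delta_A=\{p_x\mid x\in A\}\cup\{\neg p_x\mid x\in V_\beta\setminus A\}$ for $A\subseteq V_\beta$.
\end{enumerate}
Any assignment falsifies $\delta_A$ for $A=\{x\mid p_x\text{ is false}\}$. So $F=\NF_\cH(\Gamma)$ is unrealizable. Take an unrealizable elementary subframe $F'$ of size less than $\kappa$.

\paragraph{Step 2: recovering $\Gamma$ and $V_\beta$ from the frame.}
Let $C,D$ be the crossing pair used in the encoding. The following are successively first-order definable in $F$, without parameters.
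\begin{itemize}
\item The set $L$ is the unique common member of $N_C$ and $N_D$.
\item The families $\cP$ and $\cQ$ consist of the members of $N_C$ and $N_D$, respectively, that do not include $L$. Then $S=\bigcup\cP\setminus L$, $T=\bigcup\cQ\setminus L$, and $e$ is the remaining state.
\item A literal $\ell$ belongs to $\gamma_i$ exactly when some member of $\cP$ contains $s_i$ and $\ell$. Its negation belongs to $\gamma_i$ exactly when some member of $\cQ$ contains $t_i$ and omits $\ell$.
\item Negation is definable, because the two-element clauses are exactly those in (a). The map $s_i\mapsto t_i$ is then definable, because distinct indices have distinct clauses.
\item The three-element clauses are exactly those in (b). The positive literals are those occurring without their negation in such a clause, since $x\in\{x\}\in V_\beta$ for all $x\in V_\beta$. These clauses also define the relation $x\in y$ between $p_x$ and $p_y$.
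\end{itemize}

\paragraph{Step 3: the shape of the subframe.}
Let $L'$ be the set of literals in $F'$, and let $J'=\{i\mid s_i\in F'\}$. By Step~2, $L'$ is closed under negation, $e\in F'$, and $t_i\in F'$ exactly when $i\in J'$. Each of $P_{i,\ell}$ and $Q_{i,\ell}$ is interdefinable with $(s_i,\ell)$, so it belongs to $F'$ exactly when $i\in J'$ and $\ell\in L'$. A singleton belongs to $F'$ exactly when its element does. The finitely many other powers are definable, so they belong to $F'$.

It follows that $F'=\NF_\cH(\Gamma')$, where $\Gamma'$ has literals $L'$ and clauses $\gamma_i\cap L'$ for $i\in J'$. By elementarity, these clauses are nonempty and include all the required tautologies. Proposition~\ref{prop:crossing} shows that $\Gamma'$ is unsatisfiable. Also, Step~2 shows that
\[
K=\{x\in V_\beta\mid p_x\in L'\}
\]
is an elementary substructure of $(V_\beta,\in)$.

\paragraph{Step 4: $K$ is isomorphic to some $V_\alpha$.}
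Let $x\in K$ and $E\subseteq x\cap K$. For $z\in K$, make $p_z$ false exactly when $z\in E$. Some clause of $\Gamma'$ is false. A clause of kind (a) or (b) with index in $J'$ lies entirely in $L'$, and is a tautology. So the false clause is $\delta_A\cap L'$ for some $\delta_A$ with index $i\in J'$. Its falsity means that $A\cap K=E$.

Put $y=A\cap x$. Then $y\in V_\beta$, and $p_y$ is definable in $F$ from $s_i$ and $p_x$. Hence $y\in K$, and $y\cap K=E$.

Consequently, the transitive collapse $\overline K$ of $K$ contains every subset of each of its elements. In particular, it computes power sets correctly. The structure $V_\beta$ satisfies the first-order statement that the cumulative hierarchy exists up to each ordinal and that every set belongs to one of its levels. So does $\overline K$, and its levels are the true ones, by induction. Thus $\overline K=V_\alpha$, where $\alpha$ is the set of its ordinals. Since $|K|<\kappa$, we have $\alpha<\kappa$. The inverse of the collapse is the required embedding.

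Finally, let $\beta$ be arbitrary, and take an elementary $j\colon V_\alpha\to V_{\beta+\omega}$ with $\alpha<\kappa$. In $V_{\beta+\omega}$, the ordinal $\beta$ is definable as the $n$-th successor of the largest non-successor ordinal, for some finite $n$. Hence $\beta=j(\alpha')$ for some $\alpha'<\alpha$, and $j$ restricts to an elementary embedding $V_{\alpha'}\to V_\beta$. Fact~\ref{fact:magidor} applies.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

Under independence and on arbitrary state sets, the first-order characterization of~\cite{CJAa} extends exactly to the laminar coalition families. One crossing pair makes realizability complete for existential second-order logic. With all coalitions of three agents, the question can be independent of ZFC even for countably many states and closed neighborhoods.

These results do not address characterizations restricted to finite frames, the classes without independence, or alpha powers with more than two agents. Two questions remain open here. Which families with a crossing pair admit an example like $\NF_{\mathrm{CH}}$ on countably many states? And how much choice does the two-agent theorem need? The appendix gives a lower bound for the second question.

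\appendix

\section{Dependent choice is not sufficient for two-agent enoughness}
\label{app:choice}

The construction in~\cite{CJAa} chooses an outcome set for each compatible pair of actions. Since action sets are unrestricted, one might try to avoid this by letting the agents carry the choices in their actions. The next theorem shows that this cannot always be done. Write DC for the axiom of dependent choice.

\begin{theorem}[Two-agent enoughness needs choice]
\label{thm:choice}
If ZFC with an inaccessible cardinal is consistent, then so is ZF+DC with the following statement. There is a full two-agent $\SID$-representative frame that is not $\LI$-realizable, and whose neighborhoods, when closed under supersets, are not the alpha powers of any $\mathtt{ID}$-frame.
\end{theorem}

\begin{proof}
Work in the inner model $\mathbf L(\mathbb R)$ of the L\'evy collapse of an inaccessible cardinal to $\omega_1$. It satisfies ZF+DC and has the following standard properties.
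\begin{enumerate}
\item[(i)] There is a surjection $\pi$ from $\mathrm{Ord}\times2^\NN$ onto the universe, definable without parameters.
\item[(ii)] The set $2^\NN$ cannot be well-ordered.
\item[(iii)] Every family of nonempty subsets of $2^\NN$, indexed by $2^\NN$, has a choice function on a comeager set of indices.
\end{enumerate}
Property (i) holds in $\mathbf L(\mathbb R)$ in general. Properties (ii) and (iii) come from Solovay~\cite[Theorem~1]{Sol}. His witnesses for (iii) are Borel, so they belong to $\mathbf L(\mathbb R)$.

Let $G_z$ be the set of reals not ordinal definable from $z$. It is nonempty by (ii). The family $(G_z)_{z\in2^\NN}$ has no choice function. Indeed, by (i), such a function would be ordinal definable from some $z$, and so would its value at $z$.

\paragraph{The frame.}
Write $+$ for coordinatewise addition modulo $2$, and put
\[
W=\{(x,y,w)\mid x,y\in2^\NN,\ w\in G_{x+y}\}.
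\]
Let $W_x$ consist of the states with first coordinate $x$, and $W^y$ of those with second coordinate $y$. Define a uniform frame by
\[
N_\emptyset=\{W\},\quad N_a=\{W_x\mid x\in2^\NN\},\quad N_b=\{W^y\mid y\in2^\NN\},\quad N_{ab}=\{\{s\}\mid s\in W\}.
\]
Both $N_a$ and $N_b$ partition $W$, and each $W_x$ meets each $W^y$. So the frame is $\SID$-representative.

\paragraph{The contradiction.}
Suppose that either kind of realization in the statement exists, and fix a state. In both cases, each pair of available individual actions has a unique outcome. Moreover, for all $x$ and $y$, some available action of $a$ forces $W_x$, and some available action of $b$ forces $W^y$.

For each $x$, let $\xi_x$ be the least ordinal such that $\pi(\xi_x,r)$ is an available action of $a$ forcing $W_x$ for some $r$. Apply (iii) to the sets of such $r$. We obtain a function $x\mapsto\sigma_x$ on a comeager set, with $\sigma_x$ forcing $W_x$. Likewise we obtain $y\mapsto\tau_y$ on a comeager set, with $\tau_y$ forcing $W^y$. Fix dense open sets $O_n$ whose intersection lies in both domains.

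For each $z$, the sets $O_n\cap(O_n+z)$ are dense and open. Define a point $x_z$ in their intersection as follows. At stage $n$, take the first proper extension of the current finite string, in a fixed enumeration, whose cylinder lies in $O_n\cap(O_n+z)$. This uses no choice.

Both $\sigma_{x_z}$ and $\tau_{x_z+z}$ are defined. Their unique joint outcome has the form $(x_z,x_z+z,w_z)$, with $w_z\in G_z$. Thus $z\mapsto w_z$ is a choice function for $(G_z)$, a contradiction.
\end{proof}

\paragraph{Remarks.}
In the upward closure of this frame, the empty coalition has only the power $W$, the grand coalition has all nonempty sets, and every power of $a$ meets every power of $b$. So it is truly playable in the sense of~\cite{GJT}. Under the same consistency assumption, ZF+DC therefore does not prove the representation theorem of Pauly and of Goranko, Jamroga, and Turrini, even for two agents.

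\end{document}
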